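\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm,indentfirst}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\zero}{\mathbf{0}_I}
\newcommand{\w}{\bm{\omega}}
\newcommand{\ERM}{{\rm ERM}(\A(\cdot),\q(\cdot))}

\title{\bf A Short Proof of the Stochastic $R_0$ Criterion for Stochastic Tensor Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Che, Qi and Wei characterizes stochastic $R_0$ tensors by the coercivity of the expected residual of the stochastic tensor complementarity problem, and by the nonemptiness and boundedness of its set of minimizers. We derive both directions of both characterizations from one elementary two-sided inequality. The same proof shows that the expected residual grows at least quadratically and gives an explicit ball containing its minimizers. We also make precise the integrability that the theorem requires.
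\end{abstract}

\section{Introduction}

A complementarity problem with random data usually has no solution common to almost all realizations. Chen and Fukushima \cite{CF} therefore proposed expected residual minimization (ERM), in which one minimizes the mean square of a residual. For linear problems, Fang, Chen and Fukushima \cite{FCF} proved that stochastic $R_0$ matrices are exactly those for which the ERM solution set is always nonempty and bounded. Che, Qi and Wei \cite[Theorems 4.2 and 4.3]{CQW} extended this criterion to the stochastic tensor complementarity problem (STCP). Their theorem is the subject of this paper.

The proof in \cite{CQW} uses a representation of the squared residual by sign functions, taken from \cite{FCF}. It rewrites the stochastic $R_0$ condition in terms of index sets, and then treats four types of events to show that the objective diverges along each ray. Coercivity also requires uniformity in the direction, which is not automatic: $(x_2-x_1^2)^2$ diverges along every ray of $\R^2_+$ and vanishes on a parabola. For nonlinear maps, Zhang and Chen \cite{ZC} characterized coercivity, under an additional hypothesis, by means of stochastic $R_0$ functions. To use their result here, one would first have to check that hypothesis and identify their notion with the condition on the tensor.

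Our starting point comes from the deterministic theory. There, boundedness under the $R_0$ condition is usually proved by normalizing an unbounded sequence and passing to a limit; see Gowda \cite[Proposition 2.1]{G}. Quantitative forms are also known. The ``min'' residual gives a global error bound for $R_0$ matrices \cite{MR}, and Pham and Nguyen \cite[Remark 4.2]{PN} state a growth bound for homogeneous polynomial maps which contains the deterministic case of (\ref{eq:growth}) below with $\q=\zero$. The idea of bounding the residual through its values on the unit sphere is thus not new. We put it in a form that holds for every realization, $R_0$ or not, so that it can be integrated. This has three benefits:
\begin{enumerate}[(1)]
\item Sufficiency and necessity become the two sides of a single inequality. No index sets, decompositions into events or unbounded sequences are needed.
\item Uniformity in the direction is immediate, with a growth rate and a bound on the solutions.
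\item The role of integrability becomes visible. The statements in \cite{CQW} tacitly treat a second moment as finite. We state the required provisos and show that they cannot be omitted.
\end{enumerate}

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\R^I_+$ for the nonnegative orthant and $\Sp=\{\vv\in\R^I_+:\|\vv\|_2=1\}$. Minima of vectors are taken componentwise.

Section \ref{sec:2} sets up the problem. Sections \ref{sec:31} and \ref{sec:32} contain the whole proof, and Section \ref{sec:33} examines the assumptions. Section \ref{sec:4} closes with some remarks.

\section{Stochastic tensor complementarity problems}\label{sec:2}

Let $N\geq2$. For a real tensor $\A=(a_{i_1\dots i_N})$ of order $N$ and dimension $I$, put
\[
(\A\x^{N-1})_i=\sum_{i_2,\dots,i_N=1}^I a_{ii_2\dots i_N}x_{i_2}\cdots x_{i_N},\qquad
\A\x^N=\x^\top(\A\x^{N-1}).
\]
Let $\A(\w)$ be such a tensor and $\q(\w)$ a vector in $\R^I$, both measurable on a probability space $(\Omega,\mathfrak F,P)$. As in \cite{CQW}, we assume that
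\begin{equation}\label{eq:moments}
\E\|\A(\w)\|_F<\infty,\qquad \E\|\q(\w)\|_2<\infty.
\end{equation}
We call $\q(\cdot)$ \emph{square integrable} if $\E\|\q(\w)\|_2^2<\infty$. Define
\[
\Phi(\x,\w)=\min\bigl(\A(\w)\x^{N-1}+\q(\w),\,\x\bigr),\qquad
\Phi_0(\x,\w)=\min\bigl(\A(\w)\x^{N-1},\,\x\bigr).
\]
The STCP asks for $\x$ with $\Phi(\x,\w)=\zero$. Its ERM formulation, denoted by $\ERM$, is
\[
\min_{\x\in\R^I_+}G(\x),\qquad G(\x)=\E\|\Phi(\x,\w)\|_2^2\in[0,\infty].
\]
A \emph{solution} is a global minimizer. We call $G$ \emph{coercive} if $G(\x)\to\infty$ as $\|\x\|_2\to\infty$ in $\R^I_+$.

\begin{definition}[\cite{CQW}]\label{def:R0}
$\A(\cdot)$ is a stochastic $R_0$ tensor if $\zero$ is the only $\x\in\R^I_+$ such that $\A(\w)\x^{N-1}\in\R^I_+$ and $\A(\w)\x^N=0$ for almost all $\w$.
\end{definition}

For $\x\in\R^I_+$, the two conditions say that $\Phi_0(\x,\w)=\zero$, and they are unchanged by positive scaling of $\x$. Hence the definition reads:
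\begin{equation}\label{eq:R0}
\text{there is no $\vv\in\Sp$ with }\Phi_0(\vv,\w)=\zero\ \text{a.e.}
\end{equation}

We use one standard fact. If $h(\x,\w)\geq0$ is continuous in $\x$ and measurable in $\w$, then $\E\,h(\cdot,\w)$ is lower semicontinuous by Fatou's lemma. Therefore
\begin{equation}\label{eq:attain}
\E\,h(\cdot,\w)\ \text{attains its minimum on every nonempty compact set.}
\end{equation}

\section{Stochastic $R_0$ tensors for STCPs}\label{sec:3}

\subsection{A property of the residual}\label{sec:31}

\begin{lemma}\label{lem}
For all $\vv\in\R^I_+$, $t\geq1$ and $\w\in\Omega$,
\begin{equation}\label{eq:key}
t\|\Phi_0(\vv,\w)\|_2-\|\q(\w)\|_2\ \leq\ \|\Phi(t\vv,\w)\|_2\ \leq\ t^{N-1}\|\Phi_0(\vv,\w)\|_2+\|\q(\w)\|_2.
\end{equation}
\end{lemma}

\begin{proof}
For $b\geq0$, the number $|\min(a,b)|$ equals $|a|$ if $a<0$ and $\min(a,b)$ otherwise. So it does not decrease when $a$ or $b$ is multiplied by a factor at least $1$, and
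\[
t|\min(a,b)|\leq|\min(t^{N-1}a,tb)|\leq t^{N-1}|\min(a,b)|.
\]
Taking $a=(\A(\w)\vv^{N-1})_i$ and $b=v_i$ for each $i$ gives (\ref{eq:key}) for $\q=\zero$. Adding $\q(\w)$ moves the residual by at most $\|\q(\w)\|_2$, because $|\min(a+c,b)-\min(a,b)|\leq|c|$.
\end{proof}

\subsection{A necessary and sufficient condition for $\ERM$}\label{sec:32}

\begin{theorem}\label{thm:1}
If $\A(\cdot)$ is a stochastic $R_0$ tensor, then $G$ is coercive for every $\q(\cdot)$. In fact, there is $\mu>0$, depending only on $\A(\cdot)$, such that
\begin{equation}\label{eq:growth}
\sqrt{G(\x)}\geq\mu\|\x\|_2-\E\|\q(\w)\|_2\qquad(\x\in\R^I_+,\ \|\x\|_2\geq1).
\end{equation}
Conversely, if $G$ is coercive for some square integrable $\q(\cdot)$, then $\A(\cdot)$ is a stochastic $R_0$ tensor.
\end{theorem}

\begin{proof}
Let $\A(\cdot)$ be a stochastic $R_0$ tensor and put
\[
\mu=\min_{\vv\in\Sp}\E\|\Phi_0(\vv,\w)\|_2\leq\E\|\A(\w)\|_F<\infty.
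\]
The minimum is attained by (\ref{eq:attain}), so it is positive by (\ref{eq:R0}). Take expectations in the left inequality of (\ref{eq:key}), with $t=\|\x\|_2$ and $\vv=\x/t$. Since $\sqrt{G(\x)}\geq\E\|\Phi(\x,\w)\|_2$, this gives (\ref{eq:growth}).

If $\A(\cdot)$ is not a stochastic $R_0$ tensor, then $\Phi_0(\vv,\w)=\zero$ a.e.\ for some $\vv\in\Sp$. The right inequality of (\ref{eq:key}) gives
\begin{equation}\label{eq:ray}
G(t\vv)\leq\E\|\q(\w)\|_2^2\qquad(t\geq1),
\end{equation}
so $G$ is not coercive for any square integrable $\q(\cdot)$.
\end{proof}

\begin{theorem}\label{thm:2}
For a given $\A(\cdot)$, the following are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $\A(\cdot)$ is a stochastic $R_0$ tensor.
\item $\ERM$ has a nonempty and bounded solution set for every $\q(\cdot)$ such that $G\not\equiv\infty$ on $\R^I_+$.
\item $\ERM$ has a nonempty and bounded solution set for every square integrable $\q(\cdot)$.
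\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Choose $\x_0\in\R^I_+$ with $G(\x_0)<\infty$. By (\ref{eq:growth}), every $\x\in\R^I_+$ with $G(\x)\leq G(\x_0)$ lies in the compact set
\[
K=\Bigl\{\x\in\R^I_+:\|\x\|_2\leq\max\Bigl(1,\ \frac{\sqrt{G(\x_0)}+\E\|\q(\w)\|_2}{\mu}\Bigr)\Bigr\}.
\]
So $K$ contains $\x_0$ and all solutions, and a minimizer of $G$ on $K$, which exists by (\ref{eq:attain}), is a solution.

(ii)$\Rightarrow$(iii): We have $G(\zero)=\E\|\min(\q(\w),\zero)\|_2^2\leq\E\|\q(\w)\|_2^2$.

(iii)$\Rightarrow$(i): If (i) fails, take $\q\equiv\zero$. By (\ref{eq:ray}), $t\vv$ is a solution for every $t\geq1$.
\end{proof}

\subsection{The assumptions}\label{sec:33}

Theorems \ref{thm:1} and \ref{thm:2} are Theorems 4.2 and 4.3 of \cite{CQW}, with the finiteness conditions made explicit. Only (\ref{eq:moments}) is stated there, but the proof of necessity uses $\E\|\q(\w)\|_2^2$ as a finite bound. The next example shows that, without the provisos, both statements are false.

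\begin{example}
Let $I=1$, let $\omega$ be uniform on $(0,1)$, and put $\xi=\omega^{-1/2}$. Then $\E\xi=2$ and $\E\xi^2=\infty$.
\begin{enumerate}[{\rm (a)}]
\item Take $\A\equiv0$ and $q=\xi$. Then $G(x)=\E\{\min(\xi,x)^2\}=1+2\ln x$ for $x\geq1$. Thus $G$ is coercive, although $\A(\cdot)$ is not a stochastic $R_0$ tensor.
\item Take $\A\equiv1$, which is a stochastic $R_0$ tensor, and $q=-\xi$. Then $|\Phi(x,\omega)|\geq\xi-x^{N-1}$, so $G\equiv\infty$. Every $x\geq0$ is a global minimizer, and none has finite value.
\end{enumerate}
\end{example}

\begin{remark}\rm
Assumption (\ref{eq:moments}), on the other hand, serves only to give the constants in (\ref{eq:growth}). For arbitrary measurable data, multiply (\ref{eq:key}) by
\[
\rho(\w)=(1+\|\A(\w)\|_F+\|\q(\w)\|_2)^{-1}\in(0,1]
\]
before taking expectations. For $\x\in\R^I_+$ with $\|\x\|_2\geq1$, this gives
\[
\sqrt{G(\x)}\geq\mu_\rho\|\x\|_2-1,\qquad
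\mu_\rho=\min_{\vv\in\Sp}\E\{\rho(\w)\|\Phi_0(\vv,\w)\|_2\}.
\]
For a stochastic $R_0$ tensor, $\mu_\rho>0$ by (\ref{eq:R0}) and (\ref{eq:attain}). Both theorems then follow as before, with this bound in place of (\ref{eq:growth}).
\end{remark}

\begin{remark}\rm
The criterion also holds for the Fischer--Burmeister function $\phi(a,b)=a+b-\sqrt{a^2+b^2}$. Tseng \cite{T} proved that, for all real $a$ and $b$,
\[
\frac{2}{2+\sqrt2}\,|\min(a,b)|\leq|\phi(a,b)|\leq(2+\sqrt2)\,|\min(a,b)|.
\]
Hence the objective built from $\phi$ lies between two positive multiples of $G$, and it satisfies (\ref{eq:growth}) and (\ref{eq:ray}) up to constant factors. Since (\ref{eq:attain}) applies to it as well, the proofs carry over.
\end{remark}

\section{Concluding remarks}\label{sec:4}

The stochastic $R_0$ criterion reduces to the question of whether one number, the minimum of $\E\|\Phi_0(\vv,\w)\|_2$ over $\Sp$, is positive. If it is, $G$ grows at least quadratically. If it is zero, $G$ stays at or below $\E\|\q(\w)\|_2^2$ along a ray. The quadratic rate cannot be improved for any $N$, since $I=1$, $\A\equiv1$ and $q\equiv0$ give $G(x)=x^2$ for $x\geq1$. The case $N=2$ of the proof gives the matrix criterion of \cite{FCF}.

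\end{document}
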